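# Lower Bounds on What the Choice of NEPv Can Gain in ADMM on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NEPvADMM method of Wang, Wang, Xu and Li treats the smooth subproblem of an ADMM on the Stiefel manifold by self-consistent field (SCF) steps for an eigenvector-dependent nonlinear eigenvalue problem (NEPv). Many NEPv describe the same subproblem, and we ask how much a better choice can gain. Suppose first that every NEPv used obeys the NEPv Ansatz, and that the penalty and smoothing parameters satisfy $\sqrt2/\beta\le\gamma\le1$. We give an example with $\Theta(\epsilon^{-2})$ columns on which an $\epsilon$-stationary point takes $\Omega(\beta\epsilon^{-2})$ SCF steps, with or without LOCG acceleration, although exact ADMM stops after one iteration. At the proposed penalty $\beta=1/\epsilon$ this matches the stated $O(\epsilon^{-3})$ bound. We then drop the Ansatz and study one subproblem near a maximizer with condition number $\kappa$. For a fixed continuous NEPv with an eigenvalue gap and $2\le p\le n-2$ columns, the best worst-case rate is exactly $(\kappa-1)/(\kappa+1)$. If the NEPv is redesigned at every step, even with knowledge of the solution, the best worst-case reduction over all dimensions is exactly that of the Chebyshev gradient method. This last result assumes a uniform gap, steps of at most $30^\circ$, and bounded extrapolation.

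## 1 Introduction

We study the composite problem
$$
\min_{X\in \mathrm{St}(p,n)}\big\{F(X):=f(X)+r(\Psi X)\big\},\qquad \mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}: X^{T}X=I_p\}, \tag{1}
$$
with $\Psi\in\mathbb R^{m\times n}$, under the standing hypothesis of [1].

**Assumption 1.** The gradient of $f$ is $L_f$-Lipschitz. The function $r$ is convex and $L_r$-Lipschitz, and its proximal mapping is available.

Let $r_\gamma$ be the Moreau envelope of $r$, and set
$$
\mathscr L(X,Y,\Lambda)=f(X)+r_\gamma(Y)+\langle\Lambda,\Psi X-Y\rangle+\tfrac\beta2\|\Psi X-Y\|_F^2 .
$$
The NEPvADMM method of Wang, Wang, Xu and Li [1] is the iteration
$$
X_{k+1}\approx\arg\max_{X\in\mathrm{St}(p,n)}\big\{g_k(X):=-\mathscr L(X,Y_k,\Lambda_k)\big\}, \tag{2a}
$$
$$
Y_{k+1}=\arg\min_Y\mathscr L(X_{k+1},Y,\Lambda_k),\qquad \Lambda_{k+1}=\Lambda_k+\beta(\Psi X_{k+1}-Y_{k+1}). \tag{2b}
$$
The $X$-subproblem (2a) is handled by a few SCF steps. Each step computes the dominant eigenspace of a symmetric matrix $H_k(X)$, possibly within a locally optimal conjugate gradient (LOCG) subspace.

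Both applications tested in [1] have $f(X)=-\frac12\operatorname{tr}(X^TMX)$ with $M$ symmetric. The subproblem objective is then
$$
g(X)=\tfrac12\operatorname{tr}(X^TAX)+\operatorname{tr}(X^TD)+\text{const},\qquad A=M-\beta\Psi^T\Psi,\quad D=\Psi^T(\beta Y_k-\Lambda_k). \tag{3}
$$
Already for $\Psi=I_n$, every pair $(A,D)$ with $A$ symmetric occurs for some $M$ and some starting multiplier.

**Motivation and our contributions.** The case for NEPvADMM is that an eigensolver uses structure in (2a) that general-purpose methods ignore. As noted in [1, Sect. 3.1], the subproblem does not determine $H_k$. In fact, the optimality condition fixes only its off-diagonal block relative to the current subspace. Slow convergence for one choice of $H_k$ therefore says little about the approach. We prove three lower bounds that range over these choices.

1. *Under the Ansatz* (Theorem 1). Let $\sqrt2/\beta\le\gamma\le1$. On an example with $p=\Theta(\epsilon^{-2})$ and any $n\ge2p$, every choice of matrices obeying the NEPv Ansatz needs $\Omega(\beta\epsilon^{-2})$ SCF steps, with or without LOCG. So no such choice lowers the order $\epsilon^{-3}$ stated in [1] for $\beta=1/\epsilon$. Exact ADMM solves the example in one iteration, so the entire cost is due to SCF.

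2. *One fixed NEPv* (Theorem 2). Consider a maximizer of (3) with condition number $\kappa$, and NEPv that are continuous and have an eigenvalue gap there. If $p\in\{1,n-1\}$, one of them gives superlinear convergence. For every $2\le p\le n-2$, the best worst-case rate is $(\kappa-1)/(\kappa+1)$, the rate of a gradient method.

3. *A new NEPv at every step* (Theorem 3). Allow the matrices and search subspaces to depend on anything, including the solution. Require only the optimality identity, a uniform eigenvalue gap, steps of at most $30^\circ$, and bounded extrapolation weights. Over all dimensions, the best worst-case local reduction of the gradient in $N$ steps is then exactly the Chebyshev factor.

In the last two settings, an eigen-decomposition is thus worth exactly one gradient step in the worst case. These are worst-case statements in exact arithmetic, and they do not conflict with the experiments in [1].

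**Organization.** Section 2 discusses earlier work. Section 3 defines the class of methods and a local model of the subproblem. Section 4 proves the bound under the Ansatz, and Section 5 proves the two bounds without it. Section 6 lists what remains open.

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the spectral, Frobenius and trace norms, and $\mathcal R(X)$ for a column space. Eigenvalues $\lambda_i$ are in descending order. A *dominant eigenspace* belongs to the $p$ largest eigenvalues. Projectors are orthogonal and have rank $p$ unless stated otherwise. We write $P=XX^T$, $P_+=X_+X_+^T$, and so on.

## 2 Literature Review

### 2.1 Upper Bounds

For problem (1), Riemannian ADMM has an $O(\epsilon^{-4})$ guarantee [2], and $O(\epsilon^{-3})$ is given in [1,3]. Si, Deng and Huang [4] reach $O(\epsilon^{-2})$ under an extra assumption on $r$, which the entrywise $\ell_1$-norm violates for $p\ge2$.

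The NEPv Ansatz is due to Li [5]. Maximizing (3) is equivalent to the unbalanced Procrustes problem, to which SCF was applied in [6]. Sharp local rates of SCF for a *given* NEPv are derived in [7,8], and Anderson acceleration of SCF is studied in [9]. Cancès, Kemlin and Levitt [10] compare SCF with gradient descent. The linearization in our Lemma 5 is of the kind found in [7,8,10]. For $p=1$, a quadratically convergent eigen-iteration appears in [11].

### 2.2 Lower Bounds

Shu [12] proved that solving the unbalanced Procrustes problem globally is NP-hard. That result does not address stationarity or local convergence.

The optimality of the Chebyshev factor for linear equations accessed through matrix-vector products is classical [13,14], and Lemma 7 is the extremal example from that theory. It does not apply directly here, because our methods know the whole problem and may use any Sylvester operator as a preconditioner. We know of no earlier lower bound that covers all NEPv formulations.

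Three further ideas are borrowed. The use of two extreme eigenvectors in Theorem 2 follows the work of Forsythe and Straus [15] on optimal scaling. Lemma 6 is a form of the Davis–Kahan $\sin2\Theta$ theorem [16]. Kressner and Uschmajew [17] bound singular value decay by comparing the rank growth of an iteration with its convergence rate. We use that comparison in the opposite direction.

## 3 The NEPv Approach with an Arbitrary Matrix

### 3.1 SCF steps

For a subproblem objective $g$, define
$$
\bar g(P)=\max_{Q\in\mathrm{St}(p,p)}g(XQ),\qquad \mathscr G(X)=(I-XX^T)\nabla g(X).
$$
Call $X$ *aligned* if $g(X)=\bar g(P)$. At an aligned point $X^T\nabla g(X)$ is symmetric, so $\mathscr G(X)$ is the Riemannian gradient. For (3), alignment means $X^TD\succeq0$ and is the SVD post-processing used in [1]. In that case
$$
\bar g(P)=\tfrac12\operatorname{tr}(AP)+\operatorname{tr}\big[(D^TPD)^{1/2}\big]+\text{const}. \tag{4}
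$$

**Definition 1.** An *SCF step* from $X$ selects a symmetric $H\in\mathbb R^{n\times n}$ and a matrix $W\in\mathrm{St}(\hat n,n)$ with $\mathcal R(X)\subseteq\mathcal R(W)$. It computes an orthonormal basis $V$ of a dominant eigenspace of $W^THW$, and returns an aligned basis $X_+$ of $\mathcal R(WV)$.

Plain SCF has $W=I_n$. In an inner step of the LOCG variant, $W$ spans the LOCG subspace. We use two conditions on $H$:
$$
(I-XX^T)HX=\mathscr G(X), \tag{K}
$$
$$
\operatorname{tr}(H\widehat P)\ge\operatorname{tr}(HP)\ \Longrightarrow\ \bar g(\widehat P)\ge g(X)\quad\text{for every projector }\widehat P. \tag{A}
$$
Condition (K) restates the identity $HX-\nabla g(X)=X\mathscr M$ that ties an NEPv to the KKT system in [1]. Condition (A) is the case $\eta=0$ of the NEPv Ansatz, so the Ansatz at $X$ implies it.

For (3), the matrix used in [1] is
$$
H=A+DX^T+XD^T. \tag{5}
$$
It satisfies (K). It also satisfies (A) at every $X$, because von Neumann's trace inequality gives $\operatorname{tr}(H\widehat P)-\operatorname{tr}(HP)\le2[\bar g(\widehat P)-g(X)]$.

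### 3.2 The $X$-subproblem near a maximizer

Choose coordinates in which the point of interest is $X_*=[I_p;0]$. A nearby subspace equals $\mathcal R([I_p;U])$ for a unique *coordinate* $U\in\mathbb R^{(n-p)\times p}$. Its projector is
$$
P=\begin{bmatrix}I&U^T\\U&0\end{bmatrix}+O(\|U\|_F^2). \tag{6}
$$

**Definition 2.** The point $X_*$ is a *$\kappa$-conditioned maximizer* of $g$ if every aligned $X$ with small coordinate $U$ satisfies
$$
X=X_*+O(\|U\|_F),\qquad \mathscr G(X)=-\begin{bmatrix}0\\ \mathcal A(U)\end{bmatrix}+O(\|U\|_F^2), \tag{7}
$$
where $\mathcal A$ is a self-adjoint linear operator with spectrum in $[1,\kappa]$.

Thus $-\mathcal A$ is the Hessian of the aligned objective $\bar g$. The lower endpoint $1$ only fixes the scale of $g$.

**Lemma 1.** *In (3), let*
$$
D=\begin{bmatrix}S\\B\end{bmatrix},\qquad A=\begin{bmatrix}\Omega-S&-B^T\\-B&A_{22}\end{bmatrix}, \tag{8}
$$
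*with $S\succ0$ and $\Omega$, $A_{22}$ symmetric. Then (7) holds with the self-adjoint operator*
$$
\mathcal A(U)=U\Omega-A_{22}U+BK,\qquad\text{where } SK+KS=U^TB-B^TU. \tag{9}
$$
*Moreover, $\langle U,BK\rangle=-\frac12\langle SK+KS,K\rangle\le0$.*

*Proof.* The polar factor is smooth near $S$, so the aligned basis is a smooth function of $U$. It has the form $X=[I+K;U]+O(\|U\|_F^2)$, with $K$ skew-symmetric and linear in $U$. Symmetry of $X^TD$ gives the equation for $K$.

The upper block of $AX+D$ is $\Omega+O(\|U\|_F)$, and its lower block is $A_{22}U-BK+O(\|U\|_F^2)$. Multiplying by $I-P$ and using (6) gives (7).

If $K'$ corresponds to $U'$, then $\langle U',BK\rangle=-\frac12\langle SK'+K'S,K\rangle$. This expression is symmetric in $U$ and $U'$, which proves the remaining claims. ∎

Every KKT point of (3) with $X_*^TD\succ0$ has the form (8).

Our benchmark is the *gradient step* with parameter $\sigma>0$, which returns an aligned basis of $\mathcal R(X+\mathscr G(X)/\sigma)$. By (7), it acts as
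$$
U_+=U-\mathcal A(U)/\sigma+O(\|U\|_F^2). \tag{10}
$$

## 4 Iteration Complexity under the NEPv Ansatz

### 4.1 The Ansatz forces short steps

Let $\Pi$ be a projector of rank $p-1$, and let $u_0,v_0$ be orthonormal vectors in its null space. We call
$$
P(\phi)=\Pi+u(\phi)u(\phi)^T,\qquad u(\phi)=u_0\cos\phi+v_0\sin\phi,
$$
a *plane rotation*. With $u=u(\phi)$ and $v=u'(\phi)$, we have
$$
P'=uv^T+vu^T,\qquad P''=2(vv^T-uu^T). \tag{11}
$$

At its maximizer, the function $\operatorname{tr}(HP)$ is flattest along a plane rotation. The function $\bar g$ can be much flatter in directions of higher rank. The next lemma shows that (A) keeps SCF from using those directions.

**Lemma 2.** *Consider an SCF step that satisfies (A). Suppose that along every plane rotation, $\bar g(P(\phi))$ has second derivative at most $-\mu$ wherever $\bar g(P(\phi))\ge g(X)$. Then*
$$
g(X_+)-g(X)\ge\tfrac\mu4\|P_+-P\|_F^2 .
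$$

*Proof.* If $\hat n=p$, then $P_+=P$ and the claim is clear. Otherwise put $s^2=\frac12\|P_+-P\|_F^2=p-\operatorname{tr}(PP_+)$, with $s\ge0$.

Complete $V$ to an eigenbasis of $W^THW$, after rotating its columns if necessary, and let $\lambda_i$ be the eigenvalues. The diagonal entries $t_i\in[0,1]$ of $W^TPW$ in this basis satisfy $\sum_{i\le p}(1-t_i)=\sum_{i>p}t_i=s^2$. Therefore
$$
\operatorname{tr}(HP_+)-\operatorname{tr}(HP)\ge(\lambda_p-\lambda_{p+1})s^2 .
$$

Let $P(\phi)$ be the plane rotation with $P(0)=P_+$ for which $u_0$ and $v_0$ are $W$ times the $p$th and $(p+1)$st eigenvectors. For $|\phi|\le s$,
$$
\operatorname{tr}(HP(\phi))=\operatorname{tr}(HP_+)-(\lambda_p-\lambda_{p+1})\sin^2\phi\ge\operatorname{tr}(HP).
$$
By (A), $\bar g(P(\phi))\ge g(X)$ on $[-s,s]$. The curvature bound therefore holds on this whole interval, and
$$
g(X)\le\tfrac12\big[\bar g(P(s))+\bar g(P(-s))\big]\le\bar g(P_+)-\tfrac\mu2s^2 .
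$$
Since $\bar g(P_+)=g(X_+)$, the proof is complete. ∎

The lemma uses neither (K), nor an eigenvalue gap, nor any continuity of $H$.

### 4.2 Iteration complexity of NEPvADMM

**Example 1.** Let $p$ be even, $n\ge2p$ and $0<\alpha<1$. Let $J\in\mathbb R^{p\times p}$ be orthogonal and skew-symmetric. With block sizes $p$, $p$ and $n-2p$, define
$$
M=\frac\alpha p\begin{bmatrix}0&J^T&0\\J&0&0\\0&0&0\end{bmatrix},\quad
\Psi=\begin{bmatrix}I&0&0\\0&0&0\\0&0&I\end{bmatrix},\quad
X_0=\frac1{\sqrt2}\begin{bmatrix}I\\I\\0\end{bmatrix},\quad
X_{\rm opt}=\frac1{\sqrt2}\begin{bmatrix}I\\J\\0\end{bmatrix}.
$$
Put $Y_*=\Psi X_0=\Psi X_{\rm opt}$ and
$$
f(X)=-\tfrac12\operatorname{tr}(X^TMX),\qquad r(Y)=\|Y-Y_*\|_F .
$$
Start from $X_0$, $Y_0=Y_*$ and $\Lambda_0=0$.

Here $f(X_0)=0$ and $\min f=f(X_{\rm opt})=-\alpha/2$. Hence $L_f$, $L_r$, $\|\Psi\|_2$ and $F(X_0)-\min F$ are all at most $1$.

For the rest of this section we assume
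$$
\sqrt2/\beta\le\gamma\le1. \tag{12}
$$
In the next two lemmas, (2a) is carried out by SCF steps that satisfy (A), and $D_k$ is the matrix $D$ of the $k$th subproblem. The first lemma adapts the descent argument of [1, Sect. 5].

**Lemma 3.** *In Example 1, neither an SCF step nor the update (2b) increases $\mathscr L$, and $\mathscr L$ stays in $[-\alpha/2,0]$. For every $k$ and every $X\in\mathrm{St}(p,n)$ with $g_k(X)\ge0$,*
$$
\|\Psi X-Y_*\|_F\le\sqrt\alpha,\qquad\|D_k/\beta-Y_*\|_F\le3\sqrt\alpha. \tag{13}
$$

*Proof.* The initialization and the optimality condition in (2b) give
$$
\Lambda_k=\nabla r_\gamma(Y_k)=\frac{Y_k-Y_*}{\max\{\gamma,\|Y_k-Y_*\|_F\}}\qquad\text{for all }k. \tag{14}
$$
An SCF step does not increase $\mathscr L$, by (A). The $Y$-update lowers $\mathscr L$ by at least $\frac\beta2\|Y_{k+1}-Y_k\|_F^2$. The multiplier update raises it by
$$
\beta^{-1}\|\Lambda_{k+1}-\Lambda_k\|_F^2\le(\beta\gamma^2)^{-1}\|Y_{k+1}-Y_k\|_F^2 ,
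$$
which is no larger, by (12). Thus $\mathscr L$ never exceeds its initial value $0$.

Since $\nabla r_\gamma$ is $1/\gamma$-Lipschitz and $(\beta-1/\gamma)/2\ge\beta/7$, every $X\in\mathrm{St}(p,n)$ satisfies
$$
\mathscr L(X,Y_k,\Lambda_k)\ge-\tfrac\alpha2+r_\gamma(\Psi X)+\tfrac\beta7\|\Psi X-Y_k\|_F^2 .
$$
This gives $\mathscr L\ge-\alpha/2$.

Because $\gamma\le1$, we have $r_\gamma(Y)\ge\frac12\min\{1,\|Y-Y_*\|_F^2\}$. Also $\beta\ge\sqrt2$. So $g_k(X)\ge0$ implies both $\|\Psi X-Y_*\|_F\le\sqrt\alpha$ and $\|\Psi X-Y_k\|_F\le2\sqrt\alpha$. Taking $X=X_k$ yields $\|Y_k-Y_*\|_F\le3\sqrt\alpha$.

By (12) and (14), $Y_k-\Lambda_k/\beta$ lies on the segment from $Y_*$ to $Y_k$. Multiplying by $\Psi$ gives the second bound in (13). ∎

**Lemma 4.** *There is an absolute constant $\alpha\in(0,1)$ with the following property. For every $k$ and along every plane rotation, $\bar g_k(P(\phi))$ has second derivative at most $-\beta/6$ wherever $\bar g_k(P(\phi))\ge0$.*

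*Proof.* Put $h=\sqrt\alpha$ and $C=D_k/\beta$. In this proof, $O(h)$ refers to the spectral norm and has an absolute constant. Let $X=[X_{(1)};X_{(2)};X_{(3)}]$ be an aligned basis for $P(\phi)$, so that (13) applies.

Since $C=\Psi C$, we have $C^TX=\frac12I+O(h)$. With $E=C^TPC$, it follows that
$$
E=\tfrac14I+O(h),\qquad\Psi-CE^{-1/2}C^T=\operatorname{diag}(0,0,I)+O(h).
$$
Let $e_i$ be the eigenvalues of $E$, and write $E'=C^TP'C$ in an eigenbasis of $E$. Differentiating (4) twice gives
$$
\bar g_k''=\tfrac12\operatorname{tr}(MP'')-\frac\beta2\operatorname{tr}\big[(\Psi-CE^{-1/2}C^T)P''\big]-\frac\beta2\sum_{i,j}\frac{(E'_{ij})^2}{\sqrt{e_ie_j}\,(\sqrt{e_i}+\sqrt{e_j})}. \tag{15}
$$

Split the unit vectors $u\in\mathcal R(X)$ and $v\perp\mathcal R(X)$ of (11) into three blocks. By (13),
$$
\|u_3\|_2=O(h),\qquad\|C^Tu\|_2^2=\tfrac14+O(h),\qquad\|C^Tv\|_2^2=\tfrac12\|v_1\|_2^2+O(h).
$$
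The square matrices $X_{(1)}$ and $X_{(2)}$ have all singular values equal to $1/\sqrt2+O(h)$, and $X_{(3)}=O(h)$. So $X^Tv=0$ gives $\|v_1\|_2=\|v_2\|_2+O(h)$, and hence
$$
2\|v_1\|_2^2+\|v_3\|_2^2=1+O(h).
$$

The first term of (15) is at most $2\alpha$. The trace in the second term is $2\|v_3\|_2^2+O(h)$. In the third term, each denominator is $\frac14+O(h)$, and
$$
\|E'\|_F^2\ge2\|C^Tu\|_2^2\|C^Tv\|_2^2=\tfrac14\|v_1\|_2^2+O(h).
$$
Altogether,
$$
\bar g_k''\le2\alpha-\tfrac\beta2\big(\|v_1\|_2^2+2\|v_3\|_2^2-O(h)\big)\le2\alpha-\beta\big(\tfrac14-O(h)\big).
$$
As $\beta\ge\sqrt2$, this is at most $-\beta/6$ when $\alpha$ is small. ∎

In [1], a necessary part of $\epsilon$-stationarity is that the Riemannian gradient of $f(X)+\langle\Lambda,\Psi X\rangle$ has Frobenius norm at most $\epsilon$. We rule this out for every $\Lambda$.

**Theorem 1.** *Let $\alpha$ be as in Lemma 4, and let $0<\epsilon\le\alpha/8$. Take Example 1 with any $n\ge2p$ and an even $p$ such that*
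$$
\frac{\alpha^2}{32\epsilon^2}\le p<\frac{\alpha^2}{16\epsilon^2}.
$$
*Assume (12).*

*(a) If (2a) is solved exactly, ADMM reaches the global solution of (1) in one iteration.*

*(b) Suppose (2a) is carried out by SCF steps that satisfy (A). The matrices $H$ and $W$ and the number of steps per iteration are otherwise arbitrary. Then no point reached within a total of*
$$
N\le\frac{\alpha}{6144}\cdot\frac{\beta}{\epsilon^2}
$$
*SCF steps is $\epsilon$-stationary.*

*Proof.* (a) The minimizers of $f$ are the matrices $X_{\rm opt}Q$ with $Q$ orthogonal. Among them, only $X_{\rm opt}$ makes $\|\Psi X-Y_0\|_F$ vanish. Hence $(X_1,Y_1,\Lambda_1)=(X_{\rm opt},Y_*,0)$, and $X_{\rm opt}$ minimizes both terms of $F$.

(b) By Lemmas 2–4, each SCF step lowers $\mathscr L$ by at least $\frac\beta{24}\|P_+-P\|_F^2$. The total decrease is at most $\alpha/2$. By the Cauchy–Schwarz inequality, the projector $P$ after $N$ steps satisfies
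$$
\|P-P_0\|_F^2\le\frac{12\alpha N}\beta\le\frac{\alpha^2}{512\epsilon^2}\le\frac p{16}.
$$
The $(2,1)$ block of $P_0$ has trace $p/2$, so the $(2,1)$ block $P_{21}$ of $P$ has trace at least $p/4$.

Now let $\xi=\operatorname{diag}(0,J,0)X$. This is a tangent vector at $X$ with $\Psi\xi=0$ and $\|\xi\|_F\le\sqrt p$. For every $\Lambda$,
$$
\big|\langle-MX+\Psi^T\Lambda,\xi\rangle\big|=\frac\alpha p\operatorname{tr}P_{21}\ge\frac\alpha4 .
$$
The Riemannian gradient therefore has norm at least $\alpha/(4\sqrt p)>\epsilon$. ∎

The complexity theorems of [1] take $\beta=1/\epsilon$, a small $\gamma>\sqrt2/\beta$, and a fixed number of SCF steps per iteration. In that setting, Theorem 1 gives $\Omega(\epsilon^{-3})$ iterations for both the plain and the LOCG algorithm.

**Remark 1.** The example is compatible with the other hypotheses of the complexity theorem for plain NEPvADMM. Add $8\beta XX^T$ to (5). Condition (K) and the Ansatz with $\omega=1/2$ remain valid. For small $\alpha$, the matrix (5) has norm at most $3\beta$ by (13). The shifted matrix then has gap at least $2\beta$ and norm at most $11\beta$ on all of $\mathrm{St}(p,n)$.

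The symmetry hypothesis also holds. Matrices $aI+bJ$ multiply like complex numbers. By induction, every iterate has the form $[aI;\,bI+cJ;\,0]$, and $Y_k$ and $\Lambda_k$ are multiples of $Y_*$. Thus $\mathscr M=D_k^TX+8\beta I$ is symmetric at every iterate.

## 5 Convergence without the NEPv Ansatz

We now keep (K), drop (A), and consider one subproblem near a $\kappa$-conditioned maximizer $X_*$, with $\kappa>1$.

### 5.1 When the NEPv is fixed

By a *fixed NEPv* we mean a symmetric matrix function $H(X)$ that satisfies (K), is continuous at $X_*$, and has
$$
H(X_*)=\operatorname{diag}(H_1,H_2),\qquad\lambda_{\min}(H_1)>\lambda_{\max}(H_2),
$$
with $H_1$ of order $p$. The Sylvester operator $\mathcal S(U)=UH_1-H_2U$ is then positive definite.

**Lemma 5.** *For a fixed NEPv, a plain SCF step from an aligned point acts as*
$$
U_+=(I-\mathcal S^{-1}\mathcal A)U+o(\|U\|_F).
$$
*Every symmetric pair $H_1,H_2$ with $\lambda_{\min}(H_1)>\lambda_{\max}(H_2)$ arises from a fixed NEPv.*

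*Proof.* Choose an orthogonal matrix $Q=\begin{bmatrix}I&-U^T\\U&I\end{bmatrix}+O(\|U\|_F^2)$ whose first $p$ columns span $\mathcal R(X)$. The diagonal blocks of $Q^TH(X)Q$ are $H_1+o(1)$ and $H_2+o(1)$. By (K) and (7), its lower left block is $R=-\mathcal A(U)+O(\|U\|_F^2)$.

The dominant eigenspace of $H(X)$ is $\mathcal R(Q[I;\Delta])$, where $\Delta=o(1)$ and
$$
R+(H_2+o(1))\Delta=\Delta\big(H_1+o(1)+R^T\Delta\big).
$$
Hence $\Delta=\mathcal S^{-1}R+o(\|U\|_F)$, and $U_+=U+\Delta+o(\|U\|_F)$.

For the converse, put $H_*=\operatorname{diag}(H_1,H_2)$ and take
$$
H(X)=PH_*P+(I-P)H_*(I-P)+\mathscr G(X)X^T+X\mathscr G(X)^T. \tag{16}
$$
This function satisfies (K) and equals $H_*$ at $X_*$. ∎

We call the spectral radius of $I-\mathcal S^{-1}\mathcal A$ the *rate* of the NEPv.

**Theorem 2.** *(a) Every $\kappa$-conditioned maximizer admits a fixed NEPv with rate at most $(\kappa-1)/(\kappa+1)$. If $p\in\{1,n-1\}$, it admits one for which SCF converges locally superlinearly.*

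*(b) If $2\le p\le n-2$, there is a subproblem (3) with a $\kappa$-conditioned maximizer at which every fixed NEPv has rate at least $(\kappa-1)/(\kappa+1)$.*

*Proof.* (a) Take $H_1=\frac{\kappa+1}2I$ and $H_2=0$ in (16). If $p\in\{1,n-1\}$, then $U$ is a column or a row. So $\mathcal A$ is itself a Sylvester operator, and we may take $\mathcal S=\mathcal A$.

(b) Let $U_1,U_2\in\mathbb R^{(n-p)\times p}$ vanish outside their leading $2\times2$ blocks, which are $I_2$ and $\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. In (8), take
$$
S=I,\qquad\Omega=\kappa I,\qquad A_{22}=0,\qquad B=\sqrt{\kappa-1}\,U_1 .
$$
By Lemma 1,
$$
\langle U,\mathcal A(U)\rangle=\kappa\|U\|_F^2-(\kappa-1)\big\|\tfrac12(U_1^TU-U^TU_1)\big\|_F^2 .
$$
So the spectrum of $\mathcal A$ lies in $[1,\kappa]$. This quadratic form equals $2\kappa$ at $U_1$ and $2$ at $U_2$.

On the other hand, $\langle U,\mathcal S(U)\rangle$ depends only on $U^TU$ and $UU^T$, and these agree for $U_1$ and $U_2$. The extreme eigenvalues of $\mathcal S^{-1}\mathcal A$ are positive and therefore have ratio at least $\kappa$. A rate $\rho<1$ must satisfy $(1+\rho)/(1-\rho)\ge\kappa$. ∎

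By (10), the gradient step with $\sigma=(\kappa+1)/2$ attains the same rate.

### 5.2 When the NEPv changes at every step

**Definition 3.** Let $\delta>0$ and $\Gamma\ge1$. A *$(\delta,\Gamma)$-run* starts from an aligned $X_0$ and repeats two operations for $t=0,1,\dots$

1. Take an SCF step from $X_t$ to $\widetilde X_{t+1}$ that satisfies (K) and
$$
\lambda_p(W^THW)-\lambda_{p+1}(W^THW)\ge\delta,\qquad\|\widetilde P_{t+1}-P_t\|_2\le\tfrac12. \tag{17}
$$
The gap condition is void when $\hat n=p$.

2. Form an affine combination of $P_0,\dots,P_t,\widetilde P_1,\dots,\widetilde P_{t+1}$ whose weights have absolute sum at most $\Gamma$. Let $X_{t+1}$ be an aligned basis of a dominant eigenspace of this combination.

All choices may depend on the data, the history and $X_*$. There is no continuity requirement and no bound on $\|H\|_2$. The second condition in (17) limits the principal angles of a step to $30^\circ$. Operation 2 allows damping, momentum and Anderson-type mixing with bounded weights.

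Near a $\kappa$-conditioned maximizer of the form (8), the SCF and LOCG iterations of [1] are $(1,1)$-runs. Indeed, (5) equals $\operatorname{diag}(\Omega+S,A_{22})$ at $X_*$. By Lemma 1 its Sylvester operator strictly exceeds $\mathcal A$, so the spectra of the two blocks are separated by more than $1$. This separation persists near $X_*$ and under compression by $W$. Interlacing and the $\sin\Theta$ theorem [16] then give (17).

The lower bound rests on the trace norm. We start where the gradient has rank one but the solution requires a correction of very high rank. The next lemma limits how fast such a correction can be built.

**Lemma 6.** *An SCF step that satisfies (K) and (17) has*
$$
\|P_+-P\|_{\rm tr}\le\frac5\delta\|\mathscr G(X)\|_{\rm tr}.
$$

*Proof.* We may assume $\hat n>p$. Write $W^THW=V_1\Sigma_1V_1^T+V_2\Sigma_2V_2^T$, where $\Sigma_1$ holds the $p$ largest eigenvalues. Put $E=V_2^TW^TPWV_1$.

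By (K), $HP-PH=\mathscr G X^T-X\mathscr G^T$. Since $WW^TP=P$, the matrix
$$
R:=E\Sigma_1-\Sigma_2E=-V_2^TW^T(HP-PH)WV_1
$$
has trace norm at most $2\|\mathscr G\|_{\rm tr}$. The formula $E=\int_0^\infty e^{s\Sigma_2}Re^{-s\Sigma_1}\,ds$ gives $\|E\|_{\rm tr}\le2\|\mathscr G\|_{\rm tr}/\delta$.

In terms of the principal angles $\theta_i$ of the step,
$$
\|E\|_{\rm tr}=\sum_i\sin\theta_i\cos\theta_i,\qquad\|P_+-P\|_{\rm tr}=2\sum_i\sin\theta_i .
$$
The claim follows from $\cos\theta_i\ge\sqrt3/2$ and $8/\sqrt3<5$. ∎

Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N\ge1$. For $0<a<b$, put
$$
\rho_N(a,b)=1\big/\mathcal T_N\Big(\frac{b+a}{b-a}\Big).
$$

**Lemma 7** (cf. [13,14]). *There is a symmetric tridiagonal matrix $L$, indexed by $0,\dots,N$ and with spectrum in $[a,b]$, such that $y=L^{-1}e_N$ satisfies $|y_0|\ge\rho_N(a,b)\|y\|_2$.*

*Proof.* Write $\rho=\rho_N(a,b)$. The polynomial $\mathcal T_N\big(\frac{b+a-2x}{b-a}\big)$ takes the values $(-1)^i$ at points $a=x_0<\dots<x_N=b$. Let $\pi_i$ be the Lagrange basis for these points. Since $\pi_i(0)$ has sign $(-1)^i$, the weights $\omega_i=\rho|\pi_i(0)|$ sum to $1$. Every polynomial $\psi$ of degree at most $N$ then satisfies
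$$
\rho|\psi(0)|\le\sum_i\omega_i|\psi(x_i)|\le\Big(\sum_i\omega_i\psi(x_i)^2\Big)^{1/2}.
$$

Let $L$ be the Lanczos matrix of $\operatorname{diag}(x_i)$ with starting vector $(\sqrt{\omega_i})$. The right-hand side above equals $\|\psi(L)e_0\|_2$. Since $e_0$ is cyclic for $L$, we can write $y=\psi(L)e_0$ with $\psi(x)=\psi(0)+x\psi_1(x)$ and $\deg\psi_1<N$.

Tridiagonality gives $y^TL\psi_1(L)e_0=e_N^T\psi_1(L)e_0=0$. Thus $\|y\|_2^2=\psi(0)y_0\le\|y\|_2|y_0|/\rho$. ∎

We next embed $L$ in an operator on matrices, so that each move along the tridiagonal multiplies the rank by $d$. For symmetric matrices $C_1,\dots,C_q$ of order $\ell$, and for $U=[U_1,\dots,U_q]$ with square blocks, define
$$
\mathcal A_0(U)=[C_1U_1,\dots,C_qU_q]. \tag{18}
$$

**Lemma 8.** *Let $L$ be as in Lemma 7, let $d\ge2$ be an integer, let $\eta>0$, and put $\ell=1+d+\dots+d^N$. There are matrices $C_1,\dots,C_q$ with spectra in $[a,b]$ and $\|C_i-C_{i-1}\|_2\le\eta$, and Frobenius-orthonormal matrices $\Phi_0,\dots,\Phi_N$, such that:*

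*(a) $\mathcal A_0(\Phi_j)=\sum_iL_{ij}\Phi_i$;*

*(b) $\Phi_0$ has rank one, and $\|\Phi_N\|_2^2\le2d^{-N}$;*

*(c) $\|\mathcal A_0(U)\|_{\rm tr}\le b\sqrt{1+Nd}\,\|U\|_{\rm tr}$ for all $U$.*

*Proof.* Identify $\mathbb R^\ell$ with $\bigoplus_{j=0}^N(\mathbb R^d)^{\otimes j}$. For a tuple $w=(w_1,\dots,w_N)$ of unit vectors in $\mathbb R^d$, define a symmetric matrix $C(w)$ by
$$
z^TC(w)z=\sum_{j=0}^NL_{jj}\|z_j\|_2^2+2\sum_{j=1}^NL_{j,j-1}\langle z_j,z_{j-1}\otimes w_j\rangle .
$$
The isometries $z_j\mapsto z_j\otimes w_{j+1}\otimes\dots\otimes w_N$ show that $C(w)$ is a compression of $L\otimes I$. So its spectrum lies in $[a,b]$. The vectors $\varphi_0=1$ and $\varphi_j(w)=w_1\otimes\dots\otimes w_j$, each placed in its own summand, are orthonormal. They satisfy $C(w)\varphi_j=\sum_iL_{ij}\varphi_i$.

The set of tuples is path connected. Hence there is a finite list of tuples that contains all $d^N$ tuples of coordinate vectors, and along which $C(w)$ changes by at most $\eta$ per step. Next to each coordinate tuple, insert the same number of copies of it. Use so many copies that the original entries form a fraction at most $d^{-N}$ of the final list $w^{(1)},\dots,w^{(q)}$.

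Set $C_i=C(w^{(i)})$. Let the $i$th block of $\Phi_j$ have first column $q^{-1/2}\varphi_j(w^{(i)})$ and all other columns zero. Orthonormality, (a), and the rank of $\Phi_0$ follow at once. In
$$
\Phi_N\Phi_N^T=\frac1q\sum_i\varphi_N(w^{(i)})\varphi_N(w^{(i)})^T,
$$
the inserted copies contribute at most $d^{-N}I$, and so do the original entries. This proves (b).

For (c), the SVD reduces the claim to $U=uv^T$. Every column of $\mathcal A_0(U)$ is then a multiple of some $C(w)u$. Since $C(w)$ is affine in the $Nd$ entries of $w$, the matrix $\mathcal A_0(U)$ has rank at most $1+Nd$. Its Frobenius norm is at most $b\|U\|_F$, and (c) follows. ∎

The objective (3) applies the same matrix $A$ to every column. Nevertheless, alignment can make its Hessian act differently on each column block.

**Lemma 9.** *Let $C_1,\dots,C_q$ be symmetric of order $\ell$, with $\|C_i-C_{i-1}\|_2\le\eta$ and $\eta>0$. There are data (8), with $p=q\ell$ and $n-p=\ell$, such that*
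$$
\|\mathcal A(U)-\mathcal A_0(U)\|_F\le3\eta\|U\|_F\qquad\text{for all }U.
$$

*Proof.* Put $B_1=0$ and $B_i=(C_i-C_{i-1}+\eta I)^{1/2}$ for $i\ge2$. Then $\|B_i\|_2^2\le2\eta$. For $\theta>1$, take
$$
S=\operatorname{diag}(\theta^{2i}I_\ell)_{i=1}^q,\quad B=[\theta B_1,\dots,\theta^qB_q],\quad\Omega=\operatorname{diag}\big((q-i)\eta I_\ell\big)_{i=1}^q,\quad A_{22}=-C_q .
$$
Solving the equation in (9) block by block, we find that the $j$th block of $BK$ is
$$
\sum_{i=1}^q\frac{\theta^{i+j}B_iU_i^TB_j-\theta^{2i}B_i^2U_j}{\theta^{2i}+\theta^{2j}} .
$$
As $\theta\to\infty$, this tends to $\frac12(B_jU_j^TB_j-B_j^2U_j)-\sum_{i>j}B_i^2U_j$.

The last sum telescopes: $\sum_{i>j}B_i^2=C_q-C_j+(q-j)\eta I$. So the $j$th block of $\mathcal A(U)$ tends to
$$
C_jU_j+\tfrac12(B_jU_j^TB_j-B_j^2U_j).
$$
The second term has norm at most $2\eta\|U_j\|_F$. A sufficiently large finite $\theta$ proves the lemma. ∎

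We can now determine the worst-case reduction.

**Theorem 3.** *Let $\kappa>1$ and $N\ge1$.*

*(a) For every $\kappa$-conditioned maximizer and every aligned $X_0$ near it, there is a $(1,1)$-run with*
$$
\|\mathscr G(X_N)\|_F\le\big(\rho_N(1,\kappa)+o(1)\big)\|\mathscr G(X_0)\|_F\qquad\text{as }X_0\to X_* .
$$
*The same bound is attained by $N$ gradient steps.*

*(b) Let $\delta>0$, $\Gamma\ge1$ and $0<\rho<\rho_N(1,\kappa)$. There are a subproblem with a $\kappa$-conditioned maximizer $X_*$, and aligned points $X_0\ne X_*$ arbitrarily close to it, from which every $(\delta,\Gamma)$-run has*
$$
\|\mathscr G(X_N)\|_F\ge\rho\,\|\mathscr G(X_0)\|_F .
$$
*The number $p$ depends on $\kappa,N,\delta,\Gamma,\rho$. The subproblem can be taken from either of two families:*

*(i) the form (3), with $n-p\le p$;*

*(ii) $\Psi=I$ and $f$ a convex quadratic with $L_f\le\kappa$. Here $n$ may be any sufficiently large integer, and $X_*$ is the unique global maximizer.*

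*Proof.* (a) Let $\sigma_1,\dots,\sigma_N\in(1,\kappa)$ be the zeros of $\mathcal T_N\big(\frac{\kappa+1-2x}{\kappa-1}\big)$. In the $t$th step use (16) with $H_1=\sigma_tI$ and $H_2=0$, take $W=I$, and do no mixing. The gap is at least $\sigma_t$ by interlacing, and the steps are small near $X_*$. Lemma 5 gives
$$
U_N=\prod_{t=1}^N(I-\mathcal A/\sigma_t)\,U_0+o(\|U_0\|_F).
$$
The product commutes with $\mathcal A$ and has norm at most $\rho_N(1,\kappa)$. Now apply (7). By (10), gradient steps obey the same formula.

(b) *Construction for (i).* Choose $1<a<b<\kappa$ with $\rho_N(a,b)>\rho$, and take $L$ and $y$ from Lemma 7. Define
$$
\nu=1+\kappa\sqrt{1+Nd},\qquad c=\big[\Gamma(1+3/\delta)\big]^N .
$$
As $d\to\infty$, we have $\nu^{N-1}d^{-N/2}=O(d^{-1/2})$. Fix $d$ so large that
$$
|y_0|-2c\,\nu^{N-1}d^{-N/2}>\rho\|y\|_2. \tag{19}
$$
This fixes $\ell$. Next choose $\eta>0$ with
$$
3\eta\le\min\Big\{a-1,\ \kappa-b,\ \ell^{-1/2},\ \frac{d^{-N/2}}{2\|y\|_2}\Big\},
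$$
and apply Lemmas 8 and 9. The resulting operator $\mathcal A$ has spectrum in $[1,\kappa]$. Since $\mathcal A(U)-\mathcal A_0(U)$ has only $\ell$ rows, its trace norm is at most $3\eta\sqrt\ell\,\|U\|_F$. Hence
$$
\|\mathcal A(U)\|_{\rm tr}\le\nu\|U\|_{\rm tr}. \tag{20}
$$
Put $\Phi=\sum_jy_j\Phi_j$. Then $\mathcal A_0(\Phi)=\Phi_N$, so
$$
\|\Phi\|_F=\|y\|_2,\qquad\|\mathcal A(\Phi)\|_2\le\sqrt2\,d^{-N/2}+3\eta\|y\|_2\le2d^{-N/2}. \tag{21}
$$

*Growth of the displacement.* Start at the coordinate $U_0=\tau\mathcal A^{-1}(\Phi_0)$, with $\tau>0$ small. By Lemma 6, (7) and induction, all projectors in the first $N$ steps are within $O(\tau)$ of $P_*$. Here and below, the implied constants depend on the instance and on $N,\delta,\Gamma$, but not on the run.

Let $U_t$ and $\widetilde U_t$ be the coordinates of $X_t$ and $\widetilde X_t$. By (6), (7) and Lemma 6,
$$
\|\widetilde U_{t+1}-U_t\|_{\rm tr}\le\frac3\delta\|\mathcal A(U_t)\|_{\rm tr}+O(\tau^2).
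$$
By (6), an affine combination of projectors produces the same combination of coordinates, up to $O(\tau^2)$.

Let $\tau m_t$ be the largest trace-norm distance from $U_0$ among $U_0,\dots,U_t,\widetilde U_1,\dots,\widetilde U_t$. Since $\|\Phi_0\|_{\rm tr}=1$, (20) gives $\|\mathcal A(U_t)\|_{\rm tr}\le\tau(1+\nu m_t)$. Therefore
$$
m_{t+1}\le\Gamma\Big[m_t+\frac3\delta(1+\nu m_t)\Big]+O(\tau).
$$
As $\Gamma,\nu\ge1$, this implies
$$
1+\nu m_{t+1}\le\Gamma(1+3/\delta)\,\nu\,(1+\nu m_t)+O(\tau).
$$
Starting from $m_0=0$, we obtain
$$
\|U_N-U_0\|_{\rm tr}\le c\,\nu^{N-1}\tau+O(\tau^2). \tag{22}
$$

*The remaining gradient.* Self-adjointness gives
$$
\langle\Phi,\mathcal A(U_N)\rangle=\tau y_0+\langle\mathcal A(\Phi),U_N-U_0\rangle .
$$
By (21), (22) and the duality of the spectral and trace norms,
$$
\|y\|_2\,\|\mathcal A(U_N)\|_F\ge\tau\big(|y_0|-2c\,\nu^{N-1}d^{-N/2}\big)-O(\tau^2).
$$
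By (7), $\|\mathscr G(X_0)\|_F=\tau+O(\tau^2)$ and $\|\mathscr G(X_N)\|_F=\|\mathcal A(U_N)\|_F+O(\tau^2)$. The strict inequality (19) now proves the claim for all small $\tau$.

*Construction for (ii).* Keep $p=q\ell$ and take any $n\ge p+\ell$. Extend each $C_i$ to order $n-p$ by an identity block, and extend each $\Phi_j$ by zero rows. The conclusions of Lemma 8 hold with the same proof.

For $X=[X_{(1)};X_{(2)}]$ with $X_{(1)}$ square, set
$$
f(X)=\tfrac12\|X_{(1)}\|_F^2+\tfrac12\langle X_{(2)},\mathcal A_0(X_{(2)})\rangle,\qquad\Psi=I,\qquad\beta Y_k-\Lambda_k=X_* .
$$
On $\mathrm{St}(p,n)$, up to a constant,
$$
g(X)=-\tfrac12\|X_{(1)}-I\|_F^2-\tfrac12\langle X_{(2)},\mathcal A_0(X_{(2)})\rangle .
$$
Its unique global maximizer is $X_*$.

An aligned $X$ with coordinate $U$ is at least as good as $[I;U](I+U^TU)^{-1/2}$, so $g(X)\ge-O(\|U\|_F^2)$. Thus $X_{(1)}=I+O(\|U\|_F)$ and $X_{(2)}=UX_{(1)}=U+O(\|U\|_F^2)$. It follows that (7) holds with $\mathcal A=\mathcal A_0$. The bounds (20) and (21) hold as before, and the rest of the proof is unchanged. ∎

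Since $\rho_N(1,\kappa)\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^N$, for $\kappa\ge2$ a dimension-independent guarantee of reducing the gradient by a factor $\epsilon$ needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ SCF steps.

## 6 Conclusion

In the parameter range (12), the NEPv Ansatz alone can force $\Omega(\beta\epsilon^{-2})$ SCF steps on a problem that exact ADMM solves at once. Without the Ansatz, the best local worst-case behavior in the classes of Section 5 is that of gradient steps: with a constant stepsize for a fixed NEPv, and with Chebyshev stepsizes for a changing one.

Some cases remain outside these results. Theorem 1 does not cover $\beta\gamma<\sqrt2$, which includes the parameters of the experiments in [1]. The examples of Theorem 3 have very large dimension, and those of family (i) also have a badly scaled $D$ and $p$ close to $n$. The exact worst-case factor for changing NEPv on subproblems (3) with $p\ll n$ is left open.
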